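# Limits of adversarially robust sequential hypothesis testing over convex classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the sequential testing game of Cao, Zhang, and Zou (2022), an adversary pays to choose the null and alternative distributions, and a defender earns the error exponents per expected sample at the chosen pair. Under a fixed-point condition, a sequential probability ratio test (SPRT) asymptotically forces on the adversary the same loss $V$ as a defender who knows the attack. We determine how much of $V$ can be guaranteed without that condition, for compact convex classes with finite, continuous divergences and convex costs. Suppose that the log-likelihood ratios are bounded by $K$ and that the two exponents have equal weight. With zero costs, the best SPRT between members of the classes guarantees a worst-case fraction $\Theta(K^{-1/2})$ of $V$. For the best of all sequential tests, the worst-case fraction is $(1+o(1))/\log K$ as $K\to\infty$. The extremal example has six letters and zero costs, so even approximate pure equilibria can fail to exist in convex games. In contrast, a mixed strategy guarantees at least $V/23$ in expected utility, for all weights and with no bound on the likelihood ratios. Without convexity, no constant fraction is possible.

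**KEYWORDS** Convex classes; least favorable distributions; Nash equilibrium; SPRT

**SUBJECT CLASSIFICATIONS** 62L10; 62F35; 62C20

## 1. INTRODUCTION

A detector that monitors a network is usually fixed before an attack is chosen. Its designer would like to identify the most damaging attack, tune the detector to it, and lose nothing when the attack turns out to be different. This plan is justified when the detector and the attack are in equilibrium.

Cao, Zhang, and Zou (2022) gave such a justification for sequential testing. In their game, the adversary selects a null distribution $p\in\mathcal P$ and an alternative $q\in\mathcal Q$, at a cost. The defender's utility is a weighted sum of the two error exponents per expected sample. They proved that a pair satisfying a fixed-point condition and two drift conditions forms an asymptotic Nash equilibrium with its SPRT. They pointed to least favorable pairs as solutions when the costs vanish, and noted that in general a solution may not exist. In this article, we ask how much of their guarantee survives under the usual structural assumption of robust testing, that the classes are compact and convex.

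The question belongs to the theory of least favorable distributions (Huber 1965; Huber and Strassen 1973). A general convex model need not have a pair that is least favorable for every criterion; see Gül (2026) for a recent example. Nevertheless, for the standard criteria, the hardest pair predicts what a robust test can achieve. This is so for the Hellinger bound on the error (Birgé 1984), on which Juditsky and Nemirovski (2014) build sequential tests. We show that, for the utility considered here, the prediction can be wrong by an unbounded factor.

The closest sequential results control the worst-case error over each class. Pan, Li, and Tan (2022) place a common error bound in the utility and obtain an asymptotic equilibrium. Instance-optimal one-sided tests are also studied at a uniform level (Agrawal, Ram, and Ramdas 2025; Saha and Ramdas 2026). For convex classes on a finite alphabet, Modak et al. (2025) find the optimal worst-case exponents, using two likelihood ratios. In the present game, their bounds give the defender a weighted sum of $\min KL(p\|q)$ and $\min KL(q\|p)$. These minima can occur at different pairs, and in Section 5.2 their sum is only $O(V/K)$. The utility of Cao, Zhang, and Zou instead uses the errors at the pair actually played, so a test can trade one exponent for the other as the pair varies. Our results measure what this trade can achieve.

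For compact convex classes with finite, continuous divergences and convex costs, our contributions are as follows. (i) With zero costs and log-likelihood ratios bounded by $K$, SPRTs between members of the classes guarantee a worst-case fraction of $V$ of exact order $K^{-1/2}$. (ii) Under the same bound, arbitrary tests guarantee a worst-case fraction of order $1/\log K$, and we find the leading constant. (iii) Mixed strategies guarantee a universal constant fraction. (iv) This last statement fails if convexity is dropped.

### 1.1. Article Organization

Section 2 defines the game, and Section 3 collects the tools. Section 4 states the results and proves the guarantees. Section 5 constructs the examples that limit them. Section 6 concludes, and two auxiliary proofs are in the Appendix.

## 2. PROBLEM FORMULATION

The adversary chooses $\kappa=(p,q)\in\mathcal P\times\mathcal Q$ and pays $c(\kappa)=c_0(p)+c_1(q)$. The observations are i.i.d. with density $p$ under $\mathcal H_0$ and $q$ under $\mathcal H_1$. We use three assumptions, the first of which is always in force.

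- **(A1)** The classes are nonempty, disjoint, and compact in total variation. Both $KL(p\|q)$ and $KL(q\|p)$ are finite and continuous on $\mathcal P\times\mathcal Q$. The costs are nonnegative and continuous.
- **(A2)** The classes are convex, that is, closed under mixtures, and the costs are convex.
- **(A3)** $|\log(q/p)|\le K$ for all $p\in\mathcal P$ and $q\in\mathcal Q$.

By (A1), all the distributions have the same null sets, so we take the densities to be positive. Logarithms are natural.

A test consists of a stopping time $T\ge1$, with finite mean under every member of the classes, and a decision $d\in\{0,1\}$. It may use auxiliary randomness. Its errors are $\alpha(p)=\mathbf P_p(d=1)$ and $\beta(q)=\mathbf P_q(d=0)$. For a weight $\gamma>0$, put

$$F_0(p,q)=\gamma\frac{|\log\beta(q)|}{\mathbf E_p[T]},\qquad F_1(p,q)=\frac{|\log\alpha(p)|}{\mathbf E_q[T]}.$$

The utilities of the defender and the adversary are $u_D=F_0+F_1$ and $u_A=-c-u_D$.

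A *pure strategy* of the defender is a sequence of tests $\delta=(\delta_n)$ whose errors tend to zero at every $p$ and $q$. Its *guarantee* is the loss that it forces on the adversary,

$$G(\delta)=\liminf_{n\to\infty}\ \inf_\kappa\,[c(\kappa)+u_D(\delta_n,\kappa)].$$

With zero costs, this is the defender's worst-case utility.

A *mixed strategy* is a lottery over finitely many pure strategies. Its guarantee is defined in the same way, with $u_D$ averaged over the lottery. This differs from randomizing inside a test, which averages the errors and sample sizes before the utility is computed.

Let $S_{\rm pure}$ and $S_{\rm mix}$ be the suprema of the two kinds of guarantee. We compare them with

$$V=\min_\kappa\,[c(\kappa)+J(\kappa)]>0,\qquad J(p,q)=\gamma KL(p\|q)+KL(q\|p).$$

Throughout, $\Gamma=\max\{\gamma,1/\gamma\}$.

## 3. PRELIMINARIES

### 3.1. General Sequential Tests

**Lemma 3.1.** *Along any pure strategy, for each fixed $(p,q)$,*

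$$\limsup_n F_0(p,q)\le\gamma KL(p\|q),\qquad \limsup_n F_1(p,q)\le KL(q\|p).$$

*Moreover, for all large $n$ and $i=0,1$,*

$$F_i(p,q)\,F_i(p',q')=F_i(p,q')\,F_i(p',q).\tag{3.1}$$

*Proof.* Wald's lower bound (Wald 1945; Tartakovsky, Nikiforov, and Basseville 2014) gives

$$\mathbf E_q[T]\,KL(q\|p)\ge(1-\beta(q))|\log\alpha(p)|-\log2,$$

and likewise with the hypotheses exchanged. This proves the first claim. For large $n$, the errors are positive by mutual absolute continuity. Each $F_i$ is then a finite function of $p$ times a finite function of $q$, which gives (3.1). ∎

The regrouping in (3.1) also appears in the converse of Modak et al. (2025). In the other direction, we use the following lemma.

**Lemma 3.2.** *Let $f_0,f_1$ on $\mathcal P$ and $g_0,g_1$ on $\mathcal Q$ be bounded nonnegative functions such that, for all $p$ and $q$,*

$$f_0(p)g_0(q)\le\gamma KL(p\|q),\qquad f_1(p)g_1(q)\le KL(q\|p).$$

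*Then some pure strategy has uniformly vanishing errors and satisfies $u_D\ge f_0g_0+f_1g_1-o(1)$ uniformly on $\mathcal P\times\mathcal Q$.*

The proof, in Appendix A.1, uses standard devices. It combines a generalized likelihood ratio stopping rule, as in Pan, Li, and Tan (2022), with distribution-dependent thresholds, as in Levitan and Merhav (2002) and Li and Wang (2024).

### 3.2. Nash Equilibrium and Guarantees

Lemma 3.1 gives $S_{\rm pure}\le S_{\rm mix}\le V$. Together with Lemma 3.2, applied to functions supported at single points, it also shows that the best asymptotic utility against a known $\kappa$ is $J(\kappa)$. Thus the gains available from deviating at $(\delta_n,\kappa)$ are

$$R_D=J(\kappa)-u_D(\delta_n,\kappa),\qquad R_A=\sup_{\kappa'}u_A(\delta_n,\kappa')-u_A(\delta_n,\kappa).$$

Adding them gives

$$R_D+R_A\ge V-\inf_{\kappa'}\,[c(\kappa')+u_D(\delta_n,\kappa')].\tag{3.2}$$

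Both gains can therefore be small only if the test guarantees nearly all of $V$.

### 3.3. The Sequential Probability Ratio Test

Assume (A3) and zero costs. For $(p',q')\in\mathcal P\times\mathcal Q$, let $Z=\log(q'/p')$, $m_0(p)=-\mathbf E_pZ$, and $m_1(q)=\mathbf E_qZ$. Call the pair *admissible* if $m_0$ and $m_1$ are positive on their classes. These are conditions (4.2) and (4.3) of Cao, Zhang, and Zou (2022). For such a pair, let $\lambda_1(p)$ and $\lambda_2(q)$ be the positive roots of $\mathbf E_pe^{\lambda Z}=1$ and $\mathbf E_qe^{-\lambda Z}=1$.

The SPRT stops when $\sum_{i\le t}Z(X_i)$ leaves $(-a,b)$. Optional stopping gives

$$\alpha(p)e^{\lambda_1b}\le1\le\alpha(p)e^{\lambda_1(b+K)}+e^{-\lambda_1a}.$$

Wald's identity gives $m_1(q)\mathbf E_q[T]\le b+K$, and $m_1(q)\mathbf E_q[T]\sim b$ as $a,b\to\infty$. The same relations hold with the hypotheses exchanged. Hence $u_D$ converges to

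$$U(p,q)=\gamma\lambda_2(q)m_0(p)+\lambda_1(p)m_1(q),$$

and $u_D\ge(1-o(1))U$ uniformly. This is the limiting utility found by Cao, Zhang, and Zou. The guarantee of this SPRT is therefore $\inf U$. Let $S_{\rm SPRT}$ be its supremum over admissible pairs.

## 4. OPTIMAL GUARANTEES FOR CONVEX CLASSES

**Theorem 4.1.** *Fix $\gamma>0$, and assume (A1) and (A2).*

*(a) If the costs are zero and (A3) holds with $K\ge16$, then*
$$S_{\rm SPRT}\ge\frac{V}{5\Gamma\sqrt K}.$$

*(b) If (A3) holds with $K\ge K_0$, where $K_0$ depends only on $\gamma$, then*
$$S_{\rm pure}\ge\frac{\Gamma V}{\log(K+1)+4\Gamma}.$$

*(c) With or without (A3), $S_{\rm mix}\ge V/23$.*

**Theorem 4.2.** *Fix $\gamma>0$. For every large $K$, there are zero-cost games satisfying (A1) and (A3) of each of the following kinds.*

*(a) The classes are two line segments on four letters, and $S_{\rm SPRT}\le240\,\Gamma V/\sqrt K$.*

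*(b) The classes are two convex polytopes on six letters, and $S_{\rm pure}\le(\Gamma+o(1))V/\log K$ as $K\to\infty$.*

*(c) The classes are finite and nonconvex, and $S_{\rm mix}=O(K^{-1/4})V$.*

Theorem 4.2 is proved in Section 5. We use two reductions.

First, exchanging the hypotheses and dividing the utilities and costs by $\gamma$ replaces $\gamma$ by $1/\gamma$. We may therefore assume $\gamma\le1$.

Second, with zero costs, changing the weight from 1 to $\gamma\le1$ multiplies each of $u_D$ and $J$ by a factor in $[\gamma,1]$. Every ratio $S/V$ then changes by a factor of at most $\Gamma$. So it suffices to prove Theorem 4.1(a) and Theorem 4.2 for $\gamma=1$.

Before proving Theorem 4.1, we need two lemmas. For $a,b>0$, let

$$\phi(a,b)=a\log\frac ab-a+b=\sup_{t\in\mathbb R}\,[at-b(e^t-1)].\tag{4.1}$$

This function is nonnegative, homogeneous of degree one, and subadditive. We extend $KL$, and hence $J$, to positive integrable functions by $KL(\mu\|\nu)=\int\phi(\mu,\nu)$.

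Let $\phi_+$ be the supremum in (4.1) restricted to $t\ge0$, and let $KL_+=\int\phi_+$. Then $0\le KL_+\le KL$. Also, $KL_+$ is nondecreasing in its first argument and nonincreasing in its second.

**Lemma 4.1.** *If $\tau\ge0$ and $t\le\tau$, then $at-b(e^t-1)\le(1+\tau)\phi(b,a)$. In particular, (A3) implies $KL(q\|p)\le(K+1)KL(p\|q)$.*

The proof is in Appendix A.2. Bounding a likelihood ratio by mixing in a small amount of another density is a familiar idea (see, e.g., Yang and Barron 1999). The next lemma is a version that controls both divergences and has no additive constant. This matters because $V$ can be arbitrarily small.

**Lemma 4.2.** *Let $p,q,\mu,\nu$ be positive integrable functions, let $\eta>0$, and put $\Lambda=1+\gamma+\gamma\log(1+1/\eta)$. Then*

$$J(p+\eta\mu,\ q+\eta\nu)\le\Lambda\,KL(q\|p)+\gamma KL_+(p\|\nu)+2\eta J(\mu,\nu).\tag{4.2}$$

*Proof.* We argue pointwise. Let $\tau=\log(1+1/\eta)$, fix $t\in\mathbb R$, and put $\omega=(e^{t/2}-1)^2$. Since $e^t-1=2(e^{t/2}-1)+\omega$, formula (4.1) gives

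$$\mu t-\nu(e^t-1)\le2\phi(\mu,\nu)-\nu\omega.\tag{4.3}$$

We claim that

$$pt-q(e^t-1)\le(1+\tau)\phi(q,p)+\phi_+(p,\nu)+\eta\nu\omega.\tag{4.4}$$

For $t\le\tau$, this follows from Lemma 4.1. For $t>\tau$, the left side is at most

$$[p\tau-q(e^\tau-1)]+p(t-\tau)\le(1+\tau)\phi(q,p)+\phi_+(p,\nu)+\nu(e^{t-\tau}-1).$$

By the Cauchy–Schwarz inequality,

$$e^t=\big(1+(e^{t/2}-1)\big)^2\le(1+1/\eta)(1+\eta\omega).$$

Thus $e^{t-\tau}-1\le\eta\omega$, which proves (4.4).

Add $\eta$ times (4.3) to (4.4), and take the supremum over $t$. This yields

$$\phi(p+\eta\mu,q+\eta\nu)\le(1+\tau)\phi(q,p)+\phi_+(p,\nu)+2\eta\phi(\mu,\nu).$$

Subadditivity gives $\phi(q+\eta\nu,p+\eta\mu)\le\phi(q,p)+\eta\phi(\nu,\mu)$. Multiply the former inequality by $\gamma$, add the latter, and integrate. ∎

*Proof of Theorem 4.1(a).* Let $\gamma=1$ and $\epsilon=K^{-1/2}\le1/4$. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the SPRT of a pair $(p',q')$ that minimizes

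$$H^2+\epsilon J$$

over $\mathcal P\times\mathcal Q$. Put $J'=J(p',q')\ge V$ and

$$\psi(z)=1-e^{z/2}+\epsilon(1-z-e^z).$$

The derivative of the objective as $p'$ moves toward $p$ is $\int(p-p')\psi(Z)$. Differentiation under the integral is justified by (A3). This derivative is nonnegative, and the same holds on the other side. Hence, for all $p$ and $q$,

$$\mathbf E_p\psi(Z)\ge A_0,\qquad \mathbf E_q\psi(-Z)\ge A_1,\tag{4.5}$$

where

$$A_0=\tfrac12H^2(p',q')+\epsilon KL(p'\|q'),\qquad A_1=\tfrac12H^2(p',q')+\epsilon KL(q'\|p').$$

With $t=|\log(a/b)|$, we have

$$(a-b)\log(a/b)=t\coth(t/4)\,(\sqrt a-\sqrt b)^2\le(t+4)(\sqrt a-\sqrt b)^2.$$

Therefore

$$A_0+A_1\ge\epsilon J',\qquad \min\{A_0,A_1\}\ge\frac{J'}{2(K+4)}\ge\frac25\epsilon^2J'.\tag{4.6}$$

We draw three conclusions about every $p$. Their counterparts for $q$ follow by symmetry.

First, $\psi(z)\le-(\frac12+2\epsilon)z$ and $\frac12+2\epsilon\le1$. Thus (4.5) gives $m_0(p)\ge A_0$. In particular, the pair is admissible.

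Second, suppose that $\lambda_1(p)<1/2$. Then $\mathbf E_pe^{Z/2}$ and $\mathbf E_pe^Z$ are at least 1, so (4.5) gives $m_0(p)\ge A_0/\epsilon$.

Third, $\lambda_1(p)\ge\lambda:=\epsilon/5$. To see this, put $\rho=\lambda/(\frac12+2\epsilon)$ and

$$N(x)=1-e^{-\lambda x}-\rho\,\psi(-x).$$

The function

$$e^{\lambda x}N'(x)=\lambda-\rho\left[\tfrac12e^{(\lambda-1/2)x}+\epsilon e^{\lambda x}+\epsilon e^{(\lambda-1)x}\right]$$

is concave, vanishes at zero, and has positive slope there. So $N$ decreases on $(-\infty,0]$, and on $[0,\infty)$ it first increases and then decreases. Moreover, $N(0)=0$ and

$$N(K)\ge1-e^{-\sqrt K/5}-\tfrac25(1+\epsilon+\epsilon^2)\ge1-e^{-0.8}-0.525>0.$$

Hence $N\ge0$ on $[-K,K]$. It follows that $\mathbf E_pe^{\lambda Z}\le1-\rho\,\mathbf E_p\psi(Z)<1$, which proves the third conclusion.

We now bound $U=\lambda_2m_0+\lambda_1m_1$ using (4.6).

- If both roots are at least $1/2$, then $U\ge(A_0+A_1)/2\ge\epsilon J'/2$.
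- If both are below $1/2$, then $U\ge(\epsilon/5)(A_0+A_1)/\epsilon\ge\epsilon J'/5$.
- If $\lambda_1\ge1/2>\lambda_2$, then $U\ge m_1/2\ge A_1/(2\epsilon)\ge\epsilon J'/5$. The remaining case is symmetric.

Thus $\inf U\ge V/(5\sqrt K)$. ∎

For parts (b) and (c), let $\gamma\le1$ and fix a target $v\in(0,V/2)$. Define

$$\mathcal P_v=\{c_0\le v\},\qquad \mathcal Q_v=\{c_1\le v\},\qquad W=V-2v.$$

These sets are convex, and $J\ge W$ on $\mathcal P_v\times\mathcal Q_v$. Every other pair costs more than $v$. To guarantee $v$, it therefore suffices to obtain utility $v$ on $\mathcal P_v\times\mathcal Q_v$, which we may assume is nonempty. All functions passed to Lemma 3.2 are set to zero outside these sets.

*Proof of Theorem 4.1(b).* Take $\eta=1/K$ and $v=V/(\Lambda+2)$, so that $W=\Lambda v$. Let $p\in\mathcal P_v$ and $q_0,q_1\in\mathcal Q_v$, and apply (4.2) with $q=q_1$, $\mu=p$, and $\nu=q_0$. By convexity and homogeneity, its left side is at least $W$. Lemma 4.1 bounds $J(p,q_0)$, and we obtain

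$$W\le\Lambda\,KL(q_1\|p)+\left[1+\frac2K\left(1+\frac{K+1}\gamma\right)\right]\gamma KL(p\|q_0).$$

The bracket stays bounded as $K\to\infty$, so it is at most $\Lambda$ for $K\ge K_0$. Put

$$f_0(p)=\inf_{q\in\mathcal Q_v}\gamma KL(p\|q),\qquad f_1(p)=\inf_{q\in\mathcal Q_v}KL(q\|p),\qquad g_0=g_1=1.$$

Then $f_0+f_1\ge W/\Lambda=v$ on $\mathcal P_v$, and Lemma 3.2 gives $S_{\rm pure}\ge v$. Finally, $\Lambda+2\le4+\Gamma^{-1}\log(K+1)$. ∎

*Proof of Theorem 4.1(c).* Take $\eta=1/100$ and $v=V/23$, so that $W=21v$ and $\Lambda\le2+\log101<6.62$. The bound $K$ is no longer available to control the last term of (4.2). We instead assign a level to each distribution and choose a cutoff at random.

By convexity, the cone

$$\mathcal C=\{(sp,sq):s>0,\ p\in\mathcal P_v,\ q\in\mathcal Q_v\}$$

is closed under addition. For $p\in\mathcal P_v$ and $q\in\mathcal Q_v$, define

$$\ell(p)=\inf\{J(\mu,\nu):(\mu,\nu)\in\mathcal C,\ \mu\ge p\},$$
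$$\ell(q)=\inf\{J(\mu,\nu):(\mu,\nu)\in\mathcal C,\ \nu\ge q\}.$$

Domination forces $s\ge1$. Hence $W\le\ell\le J_{\max}$, where $J_{\max}$ is the maximum of $J$ on $\mathcal P_v\times\mathcal Q_v$.

For $p\in\mathcal P_v$ and $q,q_0\in\mathcal Q_v$, we claim that

$$\ell(p)\le\Lambda\,KL(q\|p)+\gamma KL(p\|q_0)+2\eta\,\ell(q_0),\tag{4.7}$$
$$\ell(q)\le\Lambda\,KL(q\|p)+(1+2\eta)\,\ell(p).\tag{4.8}$$

Indeed, for any $(\mu,\nu)\in\mathcal C$, the left side of (4.2) is at least both $\ell(p)$ and $\ell(q)$. If $\nu\ge q_0$, then $KL_+(p\|\nu)\le KL(p\|q_0)$, and taking the infimum gives (4.7). If $\mu\ge p$, then $\gamma KL_+(p\|\nu)\le J(\mu,\nu)$, and taking the infimum gives (4.8).

For each cutoff $M\ge W$, Lemma 3.2 supplies two strategies. The first uses $g_0(q)=g_1(q)=\mathbf 1\{\ell(q)\le M\}$ and

$$f_0(p)=\inf_{q_0:\,\ell(q_0)\le M}\gamma KL(p\|q_0),\qquad f_1(p)=\inf_{q\in\mathcal Q_v}KL(q\|p),$$

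with $f_0=0$ if there is no such $q_0$. By (4.7), its asymptotic utility is at least

$$\frac{\ell(p)-2\eta M}{\Lambda}\quad\text{whenever }\ell(q)\le M.$$

The second uses $f_0=g_0=0$ and

$$f_1(p)=\mathbf 1\{\ell(p)\le M\},\qquad g_1(q)=\frac{[\ell(q)-(1+2\eta)M]_+}{\Lambda}.$$

These functions satisfy the hypothesis of Lemma 3.2 by (4.8).

Draw $M$ with density $W/M^2$ on $[W,\infty)$, and choose between the two strategies with a fair coin. Write $x=\ell(p)$ and $y=\ell(q)$. Utilities are nonnegative, so the expected utility is at least

$$\frac W{2\Lambda}\left[\int_y^{25y}\frac{x-2\eta M}{M^2}\,dM+\int_x^{3x/2}\frac{y-(1+2\eta)M}{M^2}\,dM\right].$$

The bracket equals

$$\frac{24x}{25y}+\frac y{3x}-0.02\log25-1.02\log\frac32\ \ge\ 2\sqrt{\frac8{25}}-0.479>0.65.$$

The expected utility therefore exceeds $0.049W$, which is larger than $W/21=v$.

To obtain a finite lottery, replace $M$ by $\hat M=\min\{\zeta\lceil M/\zeta\rceil,J_{\max}\}$. Then $\ell\le M$ implies $\ell\le\hat M$, and $\hat M\le M+\zeta$. The bounds above decrease by at most $2\zeta$, so a small $\zeta$ preserves the guarantee $v$. ∎

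**Corollary 4.1.** *Fix $\gamma>0$ and let $K\to\infty$. Over games satisfying (A1)–(A3),*

$$\inf\frac{S_{\rm pure}}V=\frac{\max\{\gamma,1/\gamma\}+o(1)}{\log K}.$$

*Over those with zero costs, $\inf S_{\rm SPRT}/V=\Theta(K^{-1/2})$. In the game of Theorem 4.2(b), every pure strategy and every $\kappa$ satisfy*

$$\liminf_n\,(R_D+R_A)\ge\big(1-O(1/\log K)\big)V.$$

*For large $K$, that game has no asymptotic Nash equilibrium in pure strategies.*

*Proof.* The first two statements combine Theorems 4.1 and 4.2. Section 5.2 shows that, for every large $n$, one of five fixed pairs holds $u_D$ to $O(V/\log K)$. Now apply (3.2). One of the five pairs works along a subsequence, so the conclusion also holds if the adversary's deviation must be fixed before $n\to\infty$. ∎

## 5. EXAMPLES

This section proves Theorem 4.2. The costs are zero and $\gamma=1$.

All three examples use rare letters, which contribute much more to one divergence than to the other. For $b,s>0$ with $b+s\le1$,

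$$\phi(b,b+s)<s,\qquad \phi(b+s,b)=\int_0^s\log\frac{b+u}b\,du<s\log\frac1b.\tag{5.1}$$

For $L\ge1$ and $0\le w\le1$, taking $t=L-\log L$ in (4.1) gives

$$\phi(a,b)\ge w-\frac{2+\log L}L\quad\text{if }a\ge w/L\text{ and }b\le2e^{-L}.\tag{5.2}$$

### 5.1. Four Letters That Limit the SPRT

On the alphabet $(+,-,a,b)$, let $s_0=K^{-2}+e^{-K}$, $s_1=K^{-1}+e^{-K}$, and

$$p_0=\left(\tfrac25(1-s_0),\ \tfrac35(1-s_0),\ K^{-2},\ e^{-K}\right),$$
$$p_1=\left(\tfrac45(1-s_1),\ \tfrac15(1-s_1),\ K^{-1},\ e^{-K}\right).$$

Obtain $q_i$ from $p_i$ by exchanging $+$ with $-$ and $a$ with $b$. Let $\mathcal P=[p_0,p_1]$ and $\mathcal Q=[q_0,q_1]$. For large $K$, (A1)–(A3) hold.

Consider $p=(1-x)p_0+xp_1$ and $q=(1-y)q_0+yq_1$. If $x\ge1/8$ or $y\ge1/8$, then (5.2) gives $J\ge1/8-o(1)$. Otherwise $q(+)-p(+)\ge1/10-o(1)$, and Pinsker's inequality gives $J\ge1/25-o(1)$. Hence $V\ge1/30$ for large $K$.

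Now fix any admissible pair. Its log-likelihood ratio satisfies

$$|Z(\pm)|\le2,\qquad -Z(a)\in[K/2,K],\qquad Z(b)\in[K/2,K].$$

Since $e^{-K}e^{\lambda_1Z(b)}\le1$, we have $\lambda_1\le2$, and similarly $\lambda_2\le2$. Put $h(u)=uZ(+)+(1-u)Z(-)$ and $\Delta=h(3/5)-h(2/5)$. Uniformly in the pair,

$$0<m_0(p_0)=-h(2/5)+O(1/K),\qquad 0<m_1(q_0)=h(3/5)+O(1/K).\tag{5.3}$$

If $\Delta\le K^{-1/2}$, then $U(p_0,q_0)\le2\Delta+O(1/K)\le3K^{-1/2}$.

If $\Delta>K^{-1/2}$, then (5.3) gives $h(4/5)=h(3/5)+\Delta\ge K^{-1/2}/2$. By Jensen's inequality,

$$1=\mathbf E_{p_1}e^{\lambda_1(p_1)Z}\ge(1-s_1)\,e^{\lambda_1(p_1)h(4/5)},$$

so $\lambda_1(p_1)\le4K^{-1/2}$. Also, $m_0(p_1)\le-Z(a)/K\le1$. The same argument gives $\lambda_2(q_1)\le4K^{-1/2}$ and $m_1(q_1)\le1$. Hence $U(p_1,q_1)\le8K^{-1/2}$.

In both cases $\inf U\le8/\sqrt K\le240V/\sqrt K$. This proves Theorem 4.2(a). ∎

### 5.2. Six Letters That Limit Every Test

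It is convenient to work with positive vectors. Given a small $\theta>0$, associate with a vector $\mu$ the distribution $\mu^\theta=(\theta\mu,\,1-\theta\sum_j\mu_j)$, which has one extra letter. This map is affine, and

$$\theta KL(\mu\|\nu)\le KL(\mu^\theta\|\nu^\theta)\le\theta KL(\mu\|\nu)+O(\theta^2).\tag{5.4}$$

We measure divergences and utilities in units of $\theta$. By (5.4), lower bounds for vectors pass to the distributions. Any finite list of strict upper bounds also passes, once $\theta$ is small enough.

Let

$$k=\log K-4\log\log K,\qquad \epsilon=e^k/K\le k^{-4}.$$

On the coordinates $(z,a_1,a_2,b_1,b_2)$, start from the vector $(k,e^{-k},e^{-K},e^{-k},e^{-K})$. Define eight vectors by adding the rows below.

| | $z$ | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|
| $p_0$ | 0 | 0 | 0 | 0 | 0 |
| $p_1$ | $k$ | $1/k$ | 0 | 0 | 0 |
| $p_2$ | $k$ | 0 | $1/K$ | 0 | 0 |
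| $p_3$ | 0 | 0 | $\epsilon$ | $1/k$ | 0 |
| $q_0$ | $k$ | 0 | 0 | 0 | 0 |
| $q_1$ | 0 | 0 | 0 | $1/k$ | 0 |
| $q_2$ | 0 | 0 | 0 | 0 | $1/K$ |
| $q_3$ | $k$ | $1/k$ | 0 | 0 | $\epsilon$ |

Let $\mathcal P$ and $\mathcal Q$ be the convex hulls of the $p_i$ and the $q_i$. For large $K$, the $z$ coordinate lies in $[k,2k]$ and the others lie in $[e^{-K},1]$. Thus (A3) holds for small $\theta$.

*Step 1: every pair is well separated.* Let $p=\sum x_ip_i$ and $q=\sum y_iq_i$. If $y_3\ge e^{-k}$, then $q(b_2)\ge1/K$ while $p(b_2)=e^{-K}$. In that case (5.2) gives $J\ge1-o(1)$. The case $x_3\ge e^{-k}$ is symmetric.

Otherwise, $q(a_1)$ and $p(b_1)$ are at most $2e^{-k}$. Put $\sigma=x_1+x_2+y_1+y_2$. By (5.2), the four rare letters contribute at least $\sigma-o(1)$ to $J$.

Also, $p(z)-q(z)=k(\sigma-1)$. Since $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$, the letter $z$ contributes at least $k(\sigma-1)^2/2$. Finally,

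$$\sigma+\tfrac k2(\sigma-1)^2\ge1-\tfrac1{2k}.$$

Hence $V\ge1-o(1)$. In particular, the classes are disjoint and (A1) holds.

*Step 2: five upper bounds.* From the table, (5.1), and $\phi(2k,k)<k$,

$$KL(q_0\|p_1)<\frac1k,\qquad KL(p_1\|q_3)<\epsilon,\qquad KL(p_2\|q_0)<1,$$
$$KL(q_0\|p_2)<\frac1K,\qquad KL(q_3\|p_0)<k+1+e^k\le2e^k.$$

Since $\phi(k,2k)<k$, the same five bounds hold with the symbols $p$ and $q$ exchanged. Fix $\theta$ so that all ten hold for the distributions. By Lemma 3.1, along any pure strategy they bound the corresponding values of $F_0$ and $F_1$ for all large $n$.

*Step 3: no test serves all pairs.* Fix such an $n$, and suppose that $u_D\ge k^{-1}+k^{-2}$ at each of

$$(p_1,q_0),\quad(p_2,q_3),\quad(p_0,q_1),\quad(p_3,q_2),\quad(p_0,q_0).$$

Since $F_1(p_1,q_0)\le k^{-1}$, we must have $F_0(p_1,q_0)\ge k^{-2}$. By (3.1),

$$F_0(p_2,q_3)=\frac{F_0(p_2,q_0)\,F_0(p_1,q_3)}{F_0(p_1,q_0)}\le\epsilon k^2\le k^{-2}.$$

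This forces $F_1(p_2,q_3)\ge k^{-1}$. Applying (3.1) again,

$$F_1(p_0,q_0)=\frac{F_1(p_0,q_3)\,F_1(p_2,q_0)}{F_1(p_2,q_3)}\le\frac{2e^kk}K\le2k^{-3}.$$

The mirror argument, through $(p_0,q_1)$ and $(p_3,q_2)$, gives $F_0(p_0,q_0)\le2k^{-3}$. Thus $u_D\le4k^{-3}<k^{-1}$ at $(p_0,q_0)$, a contradiction.

It follows that $S_{\rm pure}\le k^{-1}+k^{-2}\le(1+o(1))V/\log K$. This proves Theorem 4.2(b). ∎

In this game, $KL(q_0\|p_2)$ and $KL(p_0\|q_2)$ are both below $1/K$. So the sum of the two separate minimum divergences is $O(V/K)$, as stated in the Introduction.

### 5.3. Mixed Strategies without Convexity

This example adapts the fooling-set argument of communication complexity (Kushilevitz and Nisan 1997). Let $N=\lceil K^{1/4}\rceil$, and define vectors on $2N$ coordinates by

$$r_j(l)=e^{-K}+K^{-1}\mathbf 1\{l\le j\}.$$

The classes consist of $p_i=r_{2i}$ and $q_i=r_{2i-1}$, for $1\le i\le N$, converted to distributions as in (5.4). For $j>j'$, (5.1) and (5.2) give

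$$1-o(1)\le KL(r_j\|r_{j'})<j-j',\qquad KL(r_{j'}\|r_j)<(j-j')/K.$$

Hence $V\ge1-o(1)$.

Along any pure strategy, for large $n$, we have $F_0(p_i,q_i)\le1$ and $F_1(p_i,q_i)\le1/K$. For $i<j$, we also have

$$F_0(p_i,q_i)F_0(p_j,q_j)=F_0(p_i,q_j)F_0(p_j,q_i)\le4N^2/K.$$

So $F_0(p_i,q_i)>2N/\sqrt K$ for at most one $i$. The average of $u_D$ over the pairs $(p_i,q_i)$ is therefore at most

$$\frac1N+\frac{2N}{\sqrt K}+\frac1K=O(K^{-1/4}).$$

Averaging over a finite lottery preserves this bound. This proves Theorem 4.2(c). ∎

## 6. CONCLUSION

The equilibrium theorem of Cao, Zhang, and Zou cannot be extended to all compact convex classes in pure strategies. This remains so with zero costs, with arbitrary sequential tests, and with any constant-factor loss allowed. For log-likelihood ratios bounded by $K$ and zero costs, the worst-case fraction of $V$ has order $K^{-1/2}$ for SPRTs between members of the classes, order $1/\log K$ for general tests, and order one for mixed strategies.

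We found the leading constant only for general tests. The best universal constant for mixed strategies is at least $1/23$, and its value remains open. Our results concern i.i.d. observations and vanishing errors, and the convergence in Lemma 3.2 is not claimed to be uniform over games.

## APPENDIX

### A.1. Proof of Lemma 3.2

Fix $\epsilon\in(0,1/2)$. Relative entropy is the supremum of its values on finite partitions, and it increases under refinement (Pinsker 1964). So for each pair there is a finite partition that retains more than a fraction $1-\epsilon$ of both divergences. By continuity, the same partition works in a neighborhood of that pair. Compactness and a common refinement give one partition that works for all pairs.

Discard the null cells, and let $m$ cells remain. Their probabilities are bounded away from zero on both classes. From now on, observations and divergences refer to these cells.

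Replace $f_i$ by $(1-2\epsilon)f_i+\zeta$ and $g_i$ by $g_i+\zeta$, where $0<\zeta\le\epsilon$. The products change by $O(\epsilon)$ uniformly. The divergences are bounded away from zero, so for small $\zeta$ there is $\sigma>0$ such that

$$f_0(p)g_0(q)/\gamma\le KL(p\|q)-\sigma,\qquad f_1(p)g_1(q)\le KL(q\|p)-\sigma.$$

Let $\hat r_t$ be the empirical distribution, and put $\Delta_t=(m+2)\log(t+1)$. Stop at the first $t$ at which one of the following holds:

$$t\,KL(\hat r_t\|p)\ge nf_1(p)+\Delta_t\quad\text{for all }p\in\mathcal P,\tag{A.1}$$
$$t\,KL(\hat r_t\|q)\ge ng_0(q)+\Delta_t\quad\text{for all }q\in\mathcal Q.\tag{A.2}$$

Decide $d=1$ if (A.1) holds, and $d=0$ otherwise.

The method of types gives $\mathbf P_p(t\,KL(\hat r_t\|p)\ge x)\le(t+1)^me^{-x}$ (Cover and Thomas 2006, Section 11.2). Summing over $t$ yields

$$\alpha(p)\le e^{-nf_1(p)},\qquad \beta(q)\le e^{-ng_0(q)}.$$

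Both errors are at most $e^{-n\zeta}$.

By uniform continuity, there is $\xi>0$ such that $\|r-q\|_\infty\le\xi$ implies $KL(r\|p)\ge KL(q\|p)-\sigma/2$, for all $p$ and $q$. Since $g_1$ is bounded, for large $n$ every $t\ge n/g_1(q)$ satisfies $t\sigma/2\ge\Delta_t$. For such $t$, the event $\|\hat r_t-q\|_\infty\le\xi$ implies (A.1). Hoeffding's inequality then gives $\mathbf P_q(T>t)\le2me^{-2t\xi^2}$. Summing these bounds, and arguing in the same way under $p$, we obtain

$$\mathbf E_q[T]\le\frac n{g_1(q)}+C,\qquad \mathbf E_p[T]\le\frac{\gamma n}{f_0(p)}+C,$$

where $C$ does not depend on $n$, $p$, or $q$.

Thus $u_D\ge f_0g_0+f_1g_1-o(1)$ uniformly, for the modified functions. Letting $\epsilon\to0$, with $n$ large enough for each $\epsilon$, gives the required strategy. ∎

### A.2. Proof of Lemma 4.1

For $L\ge1$ and $t<L$, evaluate the variational formula for $\phi(b,a)$ at $\log(1-t/L)$. This gives

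$$L\phi(b,a)\ge at+bL\log(1-t/L).$$

It is enough to find $L\le1+\tau$ for which $B(t)=L\log(1-t/L)+e^t-1$ is nonnegative. Note that $B(0)=0$ and $B'(t)=e^t-(1-t/L)^{-1}$.

For $t<0$, take $L=1$. Then $e^{-t}\ge1-t$ gives $B'\le0$ on $(-\infty,0]$, so $B(t)\ge0$.

For $0\le t\le\tau$, take $L=1+\tau$. The inequality $e^{-t}\le1-t/L$ holds at both endpoints of $[0,\tau]$, and hence throughout by convexity. Thus $B'\ge0$ there, and again $B(t)\ge0$.

The last assertion follows by taking $a=q$, $b=p$, $t=\log(q/p)$, and $\tau=K$, and integrating. ∎
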